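# The Price of Convergence in Expectation under $(L_0,L_1,L_2)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Nesterov acceleration (SNAG) converges at the rate $\tilde O(1/\sqrt T)$ with high probability on convex $(L_0,L_1,L_2)$-smooth functions under sub-Gaussian relaxed affine-variance noise. We determine what remains of this guarantee in expectation when part of the noise scales with the gradient. Let $T$ be the number of stochastic gradients, $R$ the initial distance, $\Delta$ the initial gap, and $m$ the largest exponent in the smoothness condition.

For $m<1$, the best expected error over all predetermined step sizes, momenta and batch sizes is $(1+o(1))L_0R^2/(\log_\gamma T)^2$, where $\gamma$ is the degree of gradient growth. For $m\ge1$, these methods cannot guarantee an expected error tending to zero. For $m>1$, every algorithm is affected: for fixed $\varepsilon<\Delta$ and large $R$, expected error $\varepsilon$ requires $\Theta\big(m^{(1-\varepsilon/\Delta)R\max\{L_1,L_2\}}\big)$ gradients, although polynomially many suffice with high probability. Finally, a test applied to the last iterate of SNAG restores its asymptotic rate in expectation.

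## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex and is accessed through unbiased stochastic gradients.

When $\nabla f$ is Lipschitz, Nesterov's method [20] has error $O(1/T^2)$ with exact gradients. Its stochastic version, SNAG, has the optimal expected error $O(1/T^2+\sigma/\sqrt T)$ under noise of variance $\sigma^2$ [15, 10]. Many objectives have unbounded curvature, which has led to conditions that let the curvature grow with the gradient [26, 3, 16]. Yu and Lin [25] also let it grow with the function value.

**Definition 1** ([25]). Let $r=1/\max\{L_1,L_2\}$. A function $f$ with minimum $f^*$ is *$(L_0,L_1,L_2)$-smooth* if, whenever $\|x-y\|\le r$,
$$\|\nabla f(x)-\nabla f(y)\|\le\big(L_0+L_1\|\nabla f(x)\|^p+L_2(f(x)-f^*)^q\big)\|x-y\|.$$

We take $L_0>0$, $L_1,L_2\ge0$ not both zero, $0<p<2$ and $q>0$. Define
$$m=\max\{p,q\},\qquad\text{and, if } m<1,\qquad \gamma=\max\Big\{\frac1{1-p},\frac{1+q}{1-q}\Big\}.$$
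In both maxima, omit the first entry if $L_1=0$ and the second if $L_2=0$. For example, quartic losses such as phase retrieval have $p=2/3$ and $L_2=0$ [3], so $\gamma=3$.

Yu and Lin allow noise of squared size $A(f-f^*)+B\|\nabla f\|^2+C$. They prove that SNAG, without clipping, has error $\tilde O(1/T^2+\sqrt{(A+B+C)/T})$ with high probability. They remark that high-probability bounds can yield expected ones, but their theorem in expectation assumes a Lipschitz gradient. Under Definition 1, the loss on the failure event may be very large. We therefore ask:

*What is the best possible expected error in this model, for methods like SNAG and for arbitrary algorithms?*

Our contributions are the following.

1. For $B>0$ and $m<1$, we find the optimal expected error, including its leading constant, of all methods that are linear in the observed gradients. It is $(1+o(1))L_0R^2/(\log_\gamma T)^2$. For $m\ge1$ it stays bounded away from zero (Theorem 1).
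2. For schedules with polynomially bounded coefficients and steps that are at least inverse polynomial, additive Gaussian noise already forces the same logarithmic rate (Proposition 1).
3. For arbitrary algorithms, the complexity in expectation is exponential in $R$ exactly when $B>0$ and $m>1$. At fixed accuracy we determine it up to a constant factor (Theorem 2).
4. A final test with $O(\sqrt T)$ extra gradients turns the high-probability rate of SNAG into an asymptotic expected rate (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat linear methods and arbitrary algorithms. The appendices contain the remaining proofs.

## 2 Related work

**Generalized smoothness.** High-probability bounds for convex $(L_0,L_1)$-smooth problems are known for clipped SGD [8] and for accelerated methods [5, 6]. The work [17] treats gap-dependent curvature with state-dependent noise. Lower bounds for arbitrary algorithms at a given failure probability appear in [22, 23]. These complexities are polynomial in $R$. Bounds in expectation are known for particular nonlinear methods, such as clipped SGD under strong growth and $(L_0,L_1)$-smoothness [18]. We know of no earlier minimax separation between the two criteria in this setting. Carmon and Hinder [2] found a logarithmic separation in a different one, where the initial distance is unknown.

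**Instability under superlinear growth.** SGD can be unstable on rapidly growing objectives [1, 19], and multiplicative noise can make several normalized and clipped methods fail [7]. The closest precedent for Theorem 1 is due to Hutzenthaler, Jentzen and Kloeden [11]. They showed that moments of the Euler scheme diverge because an exponentially rare event starts doubly exponential growth. Proposition 1 adapts their argument. That argument needs each new gradient to dominate the next iterate, which fails for general coefficients. We replace it with a rescaling argument that needs no restriction on their signs or sizes.

**Exact constants in acceleration.** For $L$-smooth convex functions, the optimal error after $K$ exact gradients is $(1+o(1))LR^2/K^2$ [14, 4]. We use a simplified version of Drori's hard function [4] and the potential for the optimized gradient method [14, 21]. We localize that method with a warm start, as in [24], and shifted weights, as in [16, 25].

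*Table 1. Guarantees under sub-Gaussian relaxed affine-variance noise with $B>0$.*

| Result | Methods | Smoothness | Type | Bound |
|---|---|---|---|---|
| [25, Thm 3] | SNAG | Lipschitz | $\mathbb E$ | $O(T^{-1/2})$ |
| [25, Thm 2] | SNAG | any $m$ | w.h.p. | $\tilde O(T^{-1/2})$ |
| Thm 1 | best linear | $m<1$ | $\mathbb E$ | $\sim L_0R^2/(\log_\gamma T)^2$ |
| Thm 1 | best linear | $m\ge1$ | $\mathbb E$ | $\Theta(1)$ |
| Thm 2 | best arbitrary | $m>1$ | $\mathbb E$ | $\Theta(m^{(1-\varepsilon/\Delta)R/r})$ calls |
| Thm 3 | SNAG and test | any $m$ | $\mathbb E$ | $\tilde O(T^{-1/2})$ |

## 3 Preliminaries

Write $\operatorname{gap}(x)=f(x)-f^*$. Let $\mathcal F$ consist of the convex $(L_0,L_1,L_2)$-smooth functions, in all dimensions, that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy $\operatorname{gap}(0)\le\Delta$. Here $R,\Delta>0$. A call at $x$ returns a fresh random vector $g(x)$ and no function value. For $A,B,C\ge0$, put
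$$\sigma^2(x)=A\operatorname{gap}(x)+B\|\nabla f(x)\|^2+C.$$

**Assumption 1** (Unbiasedness). $\mathbb E\,g(x)=\nabla f(x)$.

**Assumption 2** (Sub-Gaussian form). $\mathbb E\exp(\|g(x)-\nabla f(x)\|^2/\sigma^2(x))\le e$. The noise vanishes where $\sigma(x)=0$.

**Assumption 3** (Expected form [13]). $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2(x)$.

Assumption 2 implies Assumption 3. The *risk* of an algorithm with output $\hat y$ is the supremum of $\mathbb E\operatorname{gap}(\hat y)$ over $f\in\mathcal F$ and all admissible oracles. Algorithms may be randomized and know all the parameters.

**Notations.** We write $x^{(i)}$ for the $i$-th coordinate and $\mathbf e_i$ for the $i$-th basis vector. The letter $c$ denotes positive constants that may change between occurrences. They depend on $L_0,L_1,L_2,p,q,A,B,C,\Delta$. In Section 4 and Appendix C they may also depend on $R$ and on the fixed auxiliary numbers $\eta$ and $a$. They never depend on the dimension or the horizon.

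**Lemma 3.1** ([25, Lemma B.2 and Corollary 1]). There is a continuous increasing function $\omega$ with $\omega(0)=0$, depending only on the smoothness parameters, with the following property. Put $\ell(u)=L_0+L_1\omega(u)^p+L_2u^q$. If $\operatorname{gap}(x)\le u$ and $\|y-x\|\le r$, then $\|\nabla f(x)\|\le\omega(u)$ and
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\ell(u)\|y-x\|^2.$$

The next two lemmas describe how fast members of $\mathcal F$ can grow. They are proved in Appendices A and B.

**Lemma 3.2.** There are $\kappa>0$ and an increasing convex function $W$ on $[0,\infty)$, with $W(0)=0$ and $W'(s)\ge\kappa s$, such that $f_z(x)=W(\|x-z\|)$ is $(L_0,L_1,L_2)$-smooth for every $z$ in every dimension. Moreover:

- (a) If $m<1$, then $W'(s)\ge\kappa s^\gamma$ and $W(s)\ge\kappa s^{\gamma+1}$.
- (b) If $m\ge1$, then $W(s),W'(s)\ge e^{\kappa s}$ for large $s$.
- (c) If $m>1$, then also $\log W(s)\ge\kappa m^{s/r}$ for large $s$.

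Set $z_0=\min\{1,R,W^{-1}(\Delta)\}$. Then $f_z\in\mathcal F$ whenever $\|z\|\le z_0$.

**Lemma 3.3.** Let $\Phi(s)=\sup\{\operatorname{gap}(x):f\in\mathcal F,\ \|x\|\le s\}$.

- (a) If $m<1$, then $\|\nabla f(x)\|\le c(1+\|x\|)^\gamma$ on $\mathcal F$, and $\Phi(s)\le c(1+s)^{\gamma+1}$.
- (b) If $m=1$, then $\log\Phi(s)\le c(1+s)$.
- (c) If $m>1$, then $\log\Phi(s)\le c\,m^{s/r}$.

Both main lower bounds use an oracle that occasionally imitates a prescribed vector field.

**Lemma 3.4.** Let $B>0$, $f\in\mathcal F$, and let $V$ be a measurable vector field. Suppose an algorithm makes queries $y_1,\dots,y_T$ and outputs $\hat y$ when every query $y$ is answered by $V(y)$. Its risk under Assumptions 1 and 2 is at least
$$\mathbb E\left[(f(\hat y)-f^*)\exp\left(-\Big(1+\frac2B\Big)\sum_{t=1}^T\Big(1+\frac{\|V(y_t)\|^2}{\|\nabla f(y_t)\|^2}\Big)\right)\right].\tag{3.1}$$
The expectation is over the internal randomness, and a ratio with zero denominator is read as $+\infty$.

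*Proof.* Where $\nabla f(x)=0$, use no noise. Elsewhere put
$$v=V(x)-\nabla f(x),\qquad \pi(x)=\tfrac12\exp\big(-\|v\|^2/(B\|\nabla f(x)\|^2)\big).$$
Let the noise be $v$ or $-v$, each with probability $\pi(x)$, and zero otherwise. It is centered, and the exponential moment in Assumption 2 is at most $2$. Given the internal randomness, all $T$ answers agree with $V$ with probability at least $\prod_t\pi(y_t)$. Now use $\|v\|^2\le2\|V(x)\|^2+2\|\nabla f(x)\|^2$. ∎

## 4 Expected convergence of linear methods under $(L_0,L_1,L_2)$-smoothness

A *linear method* with $T$ calls forms
$$y_t=-\sum_{s<t}h_{t,s}\,g_s,\qquad 1\le t\le T+1,$$
where $g_s$ is the answer at $y_s$, and outputs $y_{T+1}$. The real coefficients $h_{t,s}$ are chosen before the run. They may be random and may depend on $T$, the dimension and all parameters. This covers SGD, heavy ball and SNAG with any predetermined schedule, as well as mini-batching, averaging and scheduled restarts.

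> **Algorithm 1** (Mini-batch SNAG). Start from $x_0^{ag}=x_0$. For $t=1,2,\dots$:
> 1. Set $x_t^{md}=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_{t-1}$.
> 2. Let $\bar g_t=\nabla f(x_t^{md})+\xi_t$ be the mean of $b$ calls at $x_t^{md}$.
> 3. Set $x_t=x_{t-1}-\lambda_t\bar g_t$ and $x_t^{ag}=x_t^{md}-\beta_t\bar g_t$.
>
> Output the last $x_t^{ag}$.

### 4.1 Convergence results

Let $\mathcal R_T$ be the infimum of the risk over linear methods with $T$ calls, under Assumptions 1 and 2.

**Theorem 1.** Suppose $B>0$.

- (i) If $m<1$, then as $T\to\infty$,
$$\mathcal R_T=(1+o(1))\,\frac{L_0R^2}{(\log_\gamma T)^2}.$$
Algorithm 1 attains this rate with suitable parameters.
- (ii) If $m\ge1$, then $\mathcal R_T\ge\min\{L_0R^2,\Delta\}/22$ for every $T$.

The constant in (i) does not depend on the noise level. However small $B>0$ is, $T$ stochastic gradients are asymptotically worth only $\log_\gamma T$ exact ones to a linear method.

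For the usual schedules, multiplicative noise is not needed. Fix $a\ge1$. A *regular* method has $K$ rounds, with deterministic coefficients and batch sizes. It forms $y_k=-\sum_{j<k}h_{k,j}\bar g_j$, where $\bar g_j$ is a batch mean at $y_j$, and outputs $y_{K+1}$. Its coefficients satisfy
$$|h_{k,j}|\le(2K)^a,\qquad |h_{k+1,k}|\ge(2K)^{-a}.$$

**Proposition 1.** Let $m<1$ and $C>0$. On $f(x)=W(|x|)$ with additive $\mathcal N(0,C/4)$ noise, every regular method with $K$ rounds and at most $T$ calls satisfies
$$\log\mathbb E\operatorname{gap}(y_{K+1})\ge\gamma^{K-1}-cK^cT.$$
The optimal risk of regular methods is $(1+o(1))L_0R^2/(\log_\gamma T)^2$, even if $A=B=0$.

The schedule in [25, Theorem 2] has $K=T$, coefficients in $[\beta/4,\beta T]$, and $T^{-2}\le\beta\le1$ for large $T$ at fixed confidence. It is therefore regular with $a=3$. On this one-dimensional problem, its expected error grows doubly exponentially in $T$ while its high-probability bound tends to zero. Proposition 1 is proved in Appendix C.

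### 4.2 Proof of Theorem 1

#### 4.2.1 Lower bound

We first construct a smooth function on which a good method must reach the $K$-th coordinate. Linear methods commute with linear maps. We can therefore stretch the coordinates so that reaching the $K$-th one is extremely costly on a second function.

Fix $K\ge2$ and work in $\mathbb R^{K+1}$. Put
$$w=\Big(2,\frac32,\dots,\frac{K+1}K,0\Big),\qquad s^2=\min\Big\{\frac{R^2}{\|w\|^2},\frac\Delta{L_0}\Big\},\qquad\tau=\frac s{2K^2}.$$

**Lemma 4.1.** There is $F_K\in\mathcal F$ with minimum $0$, independent of the last coordinate, such that:

- (a) $\|\nabla F_K(x)\|\le L_0s$.
- (b) If $j\ge2$ and $\partial_jF_K(x)\ne0$, then $\max\{|x^{(j-1)}|,|x^{(j)}|\}\ge\tau$.
- (c) $F_K(x)\ge\frac{L_0s^2}{K+1}\big(1-|x^{(K)}|/s\big)$.

*Proof.* Let
$$P(y)=\max\Big\{0,\max_{i\le K}\Big(\frac1i-\frac{y^{(i)}}{i+1}\Big)\Big\},\qquad F(x)=\min_y\Big\{P(y)+\frac12\|x-y\|^2\Big\}.$$
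Then $F$ is convex, nonnegative and $1$-smooth, with $F(w)=0$ and $F(0)\le1$. Hence $F_K(x)=L_0s^2F(x/s)$ belongs to $\mathcal F$.

If $y$ attains the minimum defining $F(x)$, then
$$\nabla F(x)=x-y=-\sum_{i\le K}\frac{\mu_i}{i+1}\mathbf e_i,$$
where $\mu_i\ge0$, $\sum_i\mu_i\le1$, and $\mu$ is supported on the pieces of $P$ that are active at $y$. This gives (a).

Suppose $\mu_j>0$ with $j\ge2$. Piece $j$ is then at least as large as piece $j-1$ at $y$. Since $y^{(j-1)}\le x^{(j-1)}+1/j$ and $y^{(j)}\ge x^{(j)}$,
$$\frac{x^{(j-1)}}j-\frac{x^{(j)}}{j+1}\ge\frac1{j(j-1)}-\frac1{j^2}=\frac1{j^2(j-1)}.$$
One of these two coordinates thus has modulus at least $1/(2K^2)$, which gives (b).

Keeping only piece $K$ in $P$ gives
$$F(x)\ge\frac1K-\frac{x^{(K)}}{K+1}-\frac1{2(K+1)^2}\ge\frac{1-|x^{(K)}|}{K+1},$$
and (c) follows. ∎

Define
$$\varepsilon_K=\frac{L_0s^2}{K+1}\Big(1-\frac1{2K^2}\Big)\le\Delta.$$
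Since $\|w\|^2=K+O(\log K)$, we have $\varepsilon_K\sim L_0R^2/K^2$. For $K=2$ we have $\|w\|^2=25/4$, so $\varepsilon_2\ge\min\{L_0R^2,\Delta\}/22$.

**Lemma 4.2.** Let $B>0$, and suppose a linear method with $T$ calls has risk below $\varepsilon_K$. If $0<u_1\le\dots\le u_K$ and $2L_0K^2u_{j+1}\le W'(u_j)$ for all $j<K$, then
$$W(u_K)\le\Delta\exp\big(cT(1+K^4u_1^2)\big).$$

*Proof.* Let $y_1,\dots,y_{T+1}$ be the run on $F_K$ with exact gradients. Lemma 4.1(c) forces $\mathbb E|y_{T+1}^{(K)}|\ge\tau$. Put
$$D=\tau^{-1}\operatorname{diag}(u_1,\dots,u_K,u_K),\qquad V(x)=D\,\nabla F_K(D^{-1}x).$$
By linearity and induction, the run with answers $V$ is exactly $Dy_1,\dots,Dy_{T+1}$. It lies in the hyperplane $x^{(K+1)}=0$.

Take $z=z_0\mathbf e_{K+1}$. On that hyperplane, $\|x-z\|\ge\max\{z_0,\|x\|\}$. Let $x$ be a point of the hyperplane with $V(x)\ne0$, and let $j$ index the last nonzero coordinate of $V(x)$. By Lemma 4.1(a),
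$$\|V(x)\|\le L_0su_j/\tau=2L_0K^2u_j.$$
If $j\ge2$, Lemma 4.1(b) gives $\|x\|\ge u_{j-1}$, and therefore
$$\|\nabla f_z(x)\|\ge W'(u_{j-1})\ge\|V(x)\|.$$
If $j=1$, we use $\|\nabla f_z(x)\|\ge W'(z_0)$. In all cases,
$$\|V(x)\|^2/\|\nabla f_z(x)\|^2\le1+cK^4u_1^2.$$
Lemma 3.4 now yields
$$\Delta\ge\exp\big(-cT(1+K^4u_1^2)\big)\,\mathbb E\,W(\|Dy_{T+1}\|).$$
Since $\mathbb E\|Dy_{T+1}\|\ge u_K$, Jensen's inequality completes the proof. ∎

*Proof of the lower bounds in Theorem 1.* For (i), fix $\eta>0$ and take
$$K=\lceil(1+\eta)\log_\gamma T\rceil,\qquad u_j=(2L_0K^2/\kappa)^{1/(\gamma-1)}\exp(\gamma^{j-1}).$$
By Lemma 3.2(a), this sequence satisfies the hypothesis of Lemma 4.2. Moreover,
$$\log W(u_K)\ge T^{1+\eta}/\gamma-c,\qquad T(1+K^4u_1^2)=T^{1+o(1)}.$$
For large $T$ the conclusion of Lemma 4.2 fails, so $\mathcal R_T\ge\varepsilon_K$. Let $\eta\downarrow0$.

For (ii), fix $T$ and take $K=2$, $u_1=u$ and $u_2=u^3$. For large $u$, Lemma 3.2(b) verifies the hypothesis and gives $\log W(u_2)\ge\kappa u^3$. This eventually exceeds $\log\Delta+cT(1+16u^2)$. Thus $\mathcal R_T\ge\varepsilon_2$. ∎

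#### 4.2.2 Upper bound

We use slightly fewer than $\log_\gamma T$ rounds, with large batches. The next lemma covers the runs in which every batch is accurate.

**Lemma 4.3.** Fix $\eta\in(0,1)$ and put $L=(1+\eta)L_0$. There are $u,S_0,\varepsilon_0>0$ such that the following holds for all large $K$, uniformly over $\mathcal F$. Run Algorithm 1 for $K$ rounds with
$$S_t=S_0+\frac{t(t+1)}2,\qquad\alpha_t=\frac t{S_t},\qquad\lambda_t=\frac tL,\qquad\beta_t=\frac1L.$$
Suppose $\operatorname{gap}(x_0)\le\varepsilon_0$, $\|x_0-x^*\|\le R+\varepsilon_0$, and $\|\xi_t\|\le\zeta:=K^{-4}$ for all $t$. Then $\operatorname{gap}(x_t^{md})\le u$ for all $t$, and
$$\operatorname{gap}(x_K^{ag})\le(1+\eta)^3L_0R^2/K^2.$$

*Proof.* Choose $u>0$ with $\ell(u)\le L$ and $2\omega(u)\le Lr$. Call $x$ *low* if $\operatorname{gap}(x)\le u$. For low $x$, put
$$x^+=x-\nabla f(x)/L,\qquad\psi(x)=\operatorname{gap}(x)-\|\nabla f(x)\|^2/(2L).$$
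Lemma 3.1 gives $0\le\operatorname{gap}(x^+)\le\psi(x)$.

For low $x$ and $y$, consider the value of $f$ at $x-(\nabla f(x)-\nabla f(y))/L$. Bound it above by Lemma 3.1 at $x$ and below by convexity at $y$. This gives
$$\psi(x)\ge\psi(y)+\langle\nabla f(y),x^+-y^+\rangle.\tag{4.1}$$
With $x=x^*$ we obtain $\langle\nabla f(y),y^+-x^*\rangle\ge0$, and hence
$$\|y^+-x^*\|\le\|y-x^*\|.\tag{4.2}$$

Write $v_t=(x_t^{md})^+=x_t^{ag}+\xi_t/L$ and $\psi_t=\psi(x_t^{md})$, and set
$$\mathcal E_t=S_t\psi_t+\tfrac L2\|x_t-x^*\|^2.$$
We prove by induction that $x_t^{md}$ is low and that
$$\mathcal E_t\le\tfrac L2(1+\eta/2)R^2+ctK^2\zeta,\qquad\|x_t^{ag}-x^*\|\le2R+t\zeta/L.\tag{4.3}$$
For large $K$, these bounds imply
$$\mathcal E_t\le\tfrac L2(1+\eta)R^2,\qquad\|x_t-x^*\|\le2R,\qquad\|x_t^{ag}-x^*\|\le3R.$$

Assume the claim at $t-1\ge1$. Since $\alpha_t\le1/\sqrt{2S_0}$,
$$\operatorname{gap}(v_{t-1})\le\frac{LR^2}{S_0},\qquad\|x_t^{md}-v_{t-1}\|\le5R\alpha_t+\frac\zeta L\le\frac{4R}{\sqrt{S_0}}.$$
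By Lemma 3.1, a large enough $S_0$, independent of $K$, makes $x_t^{md}$ low. The second bound in (4.3) then follows from (4.2) and convexity of the norm.

Let $G=\nabla f(x_t^{md})$. Apply (4.1) with $y=x_t^{md}$, once with $x=x_{t-1}^{md}$ and weight $S_{t-1}$, and once with $x=x^*$ and weight $t$. We get
$$\begin{aligned}
S_t\psi_t-S_{t-1}\psi_{t-1}&\le\langle G,S_tv_t-S_{t-1}v_{t-1}-tx^*\rangle\\
&=t\langle G,x_{t-1}-x^*\rangle-\frac{S_t}L\|G\|^2-\frac{S_{t-1}}L\langle G,\xi_{t-1}\rangle.
\end{aligned}$$
Since $\|G\|\le\omega(u)$ and $\|x_{t-1}-x^*\|\le2R$, expanding the square gives
$$\tfrac L2\|x_t-x^*\|^2\le\tfrac L2\|x_{t-1}-x^*\|^2-t\langle G,x_{t-1}-x^*\rangle+\frac{t^2}{2L}\|G\|^2+cK^2\zeta.$$
Adding these and using $t^2\le2S_t$ yields $\mathcal E_t\le\mathcal E_{t-1}+cK^2\zeta$.

For the base case, $x_1^{md}=x_0$ and $x_1=x_1^{ag}$. If $\varepsilon_0\le u$, then (4.2) gives
$$\mathcal E_1\le S_1\varepsilon_0+\tfrac L2(R+\varepsilon_0+\zeta/L)^2.$$
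A small enough $\varepsilon_0$, chosen after $S_0$, therefore starts the induction.

Finally, $\operatorname{gap}(v_K)\le\mathcal E_K/S_K\le(1+\eta)^2L_0R^2/K^2$. Passing from $v_K$ to $x_K^{ag}$ adds at most $c\zeta$. ∎

*Proof of the upper bound in Theorem 1.* Fix $\eta\in(0,1)$. Starting from $0$, run $K_0$ rounds with $\alpha_t=1$ and $\lambda_t=\beta_t=1/\bar L$, where $\bar L$ is defined in Lemma B.1 and $K_0=\lceil\bar LR^2/\varepsilon_0\rceil$. These rounds are gradient descent. Continue with
$$K=\lfloor(1-\eta)\log_\gamma T\rfloor$$
rounds as in Lemma 4.3. Use batches of size $b=\lfloor T/(K+K_0)\rfloor$ throughout, and call the output $\hat y$.

Let $\mathcal G$ be the event that all batch errors have norm at most $K^{-4}$. For large $T$, Lemmas B.1 and 4.3 give $\operatorname{gap}(\hat y)\le(1+\eta)^3L_0R^2/K^2$ on $\mathcal G$.

A query depends only on earlier errors. The same lemmas therefore bound the gap, and hence $\sigma$, by a constant at every query up to and including the first inaccurate batch. Lemma B.2 and a union bound give
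$$\mathbb P(\mathcal G^c)\le(K+K_0)\exp(-bK^{-8}/c)=\exp(-T^{1-o(1)}).\tag{4.4}$$

It remains to control the loss outside $\mathcal G$. Let $Z=1+\max_t\|\xi_t\|/\sigma(x_t^{md})$, with the maximum over all rounds and $0/0=0$. Convexity and Assumption 2 give
$$\mathbb E\,e^{(Z-1)^2}\le e(K+K_0).$$
By Lemma 3.3(a), $\|\bar g_t\|\le cZ(1+\|x_t^{md}\|)^\gamma$.

Every iterate is a combination of earlier batch means with coefficients at most $cK$. Let $M_t$ be one plus the largest norm of the first $t$ query points, counting the output as a final point. Then $M_1=1$ and
$$M_{t+1}\le cK^2ZM_t^\gamma.$$
Consequently $\operatorname{gap}(\hat y)^2\le(cK^2Z)^n$ for a deterministic integer $n\le c\gamma^K$. Since $Z^n\le2^{n+1}n^{n/2}e^{(Z-1)^2}$,
$$\log\mathbb E\operatorname{gap}(\hat y)^2\le cK\gamma^K\le T^{1-\eta+o(1)}.$$
By Cauchy–Schwarz and (4.4), the contribution of $\mathcal G^c$ to the expected gap is at most $\exp(-T^{1-o(1)})$. Hence
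$$\limsup_{T\to\infty}\,(\log_\gamma T)^2\,\mathcal R_T\le\frac{(1+\eta)^3}{(1-\eta)^2}L_0R^2.$$
Let $\eta\downarrow0$. This part of the proof also applies when $B=0$. ∎

## 5 Expected convergence of arbitrary algorithms under $(L_0,L_1,L_2)$-smoothness

A nonlinear algorithm can check its answer and return to the starting point if the check fails. Checking candidates with fresh gradients goes back at least to [9]. We use the following version, with
$$\Gamma^2=64\big(A\Delta+(1+B)\omega(\Delta)^2+C\big).$$

> **Algorithm 2** (Final test). The input is a point $y$, a radius $\varrho$ and an integer $n\ge2$.
> 1. If $\|y\|>\varrho$, output $0$.
> 2. Otherwise compute $n$ independent batch means at $y$, each of size $b=\lceil512(1+B)\rceil$.
> 3. Output $y$ if at least half of them have norm at most $\Gamma$. Otherwise output $0$.

### 5.1 Convergence results

Let $N(\varepsilon)$ be the least $T$ for which some algorithm making at most $T$ calls has risk at most $\varepsilon$.

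**Theorem 2.** Impose Assumption 1 and either Assumption 2 or Assumption 3. There are $c_1,c_2,c_3>0$, independent of $R$ and $\varepsilon$, such that the following holds for all $R\ge1$ and $0<\varepsilon<\Delta$. Put $\rho=(1-\varepsilon/\Delta)R$.

- (i) If $B>0$ and $m>1$, then
$$c_1m^{\rho/r}\le1+N(\varepsilon)\le c_2\big(m^{\rho/r}+(R\Delta/\varepsilon)^{c_3}\big).$$
The lower bound holds already in dimension three.
- (ii) If $B=0$ or $m\le1$, then $N(\varepsilon)\le c_2(R\Delta/\varepsilon)^{c_3}$.

Under Assumption 2, accuracy $\varepsilon$ with probability $1-\delta$ always costs at most $\operatorname{poly}(R\Delta/\varepsilon)\log(2/\delta)$ calls, by Lemmas B.1 and B.2. Part (i) is thus an exponential separation between the two criteria. It applies to clipping, normalization, projection and every other way of using stochastic gradients. Exact function values would remove the obstruction, since one comparison could then replace Algorithm 2.

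For fixed $R$, the exponential cost does not affect the asymptotic rate.

**Theorem 3.** Impose Assumptions 1 and 2. Run SNAG for $T$ steps with the parameters of [25, Theorem 2] and $\delta=T^{-3}$, and let $\bar\varepsilon_T$ be the high-probability bound proved there. Apply Algorithm 2 to $x_T^{ag}$ with $n=\lceil\sqrt T\rceil$ and $\varrho=R+8\sqrt H$, where
$$H=2\Delta+4R^2+17\log(Te/\delta).$$
As $T\to\infty$, the output satisfies
$$\mathbb E\operatorname{gap}(\hat y)\le\bar\varepsilon_T+o(T^{-2})=\tilde O\Big(\frac1{T^2}+\sqrt{\frac{A+B+C}T}\Big).$$

### 5.2 Proof of Theorem 2

**Lemma 5.1.** Impose Assumptions 1 and 3. Suppose that, with probability at least $1-\delta$, the input of Algorithm 2 satisfies $\|y\|\le\varrho$ and $\operatorname{gap}(y)\le\varepsilon\le\Delta$. Then its output satisfies
$$\mathbb E\operatorname{gap}(\hat y)\le\varepsilon+c(1+R+\varrho)^2(\delta+4^{-n})+\mathbf 1_{B>0}\,4^{-n}\Phi(\varrho).$$

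*Proof.* Condition on $y$. If $n$ independent events each have probability at most $\theta$, then at least half of them occur with probability at most $2^n\theta^{n/2}$.

Suppose first that $y$ satisfies both stated conditions. Each batch mean has second moment at most $\Gamma^2/64$. Thus $y$ is rejected with probability at most $4^{-n}$, and the conditional expected gap is at most $\varepsilon+4^{-n}\Delta$.

The remaining inputs have total probability at most $\delta$. If $\|y\|>\varrho$, the output has gap at most $\Delta$. Otherwise put
$$Q=1+R+\varrho,\qquad G=\|\nabla f(y)\|,\qquad G_0=\max\{1,2\Gamma,512(AQ+C)\}.$$
Convexity gives $\operatorname{gap}(y)\le GQ$. If $G\le G_0$, the output has gap at most $cQ^2$.

If $G>G_0$, a batch mean has norm at most $\Gamma$ only when its error is at least $G/2$. This has probability at most
$$\frac{4(AGQ+BG^2+C)}{bG^2}\le\frac{G_0}{128G}+\frac{\mathbf 1_{B>0}}{128}.$$
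For $B>0$, the acceptance probability is at most $4^{-n}$, so the conditional expected gap is at most $\Delta+4^{-n}\Phi(\varrho)$. For $B=0$, the acceptance probability is at most $4^{-n}G_0/G$, so the conditional expected gap is at most $\Delta+4^{-n}G_0Q$. Averaging over $y$ proves the claim. ∎

*Proof of Theorem 2.* **Lower bound.** It suffices to work under Assumption 2. Consider an algorithm with $T$ calls and risk at most $\varepsilon$. On $\mathbb R^3$, let
$$F(x)=\min_{v\in\mathbb R}\Big\{\frac\Delta R|v-R|+\frac{L_0}2(x^{(1)}-v)^2\Big\}.$$
Then $F\in\mathcal F$, $\min F=0$, $\|\nabla F\|\le\Delta$, and
$$F(x)\ge\frac\Delta R(R-\|x\|)-\frac{\Delta^2}{2L_0R^2}.$$
Let $y_1,\dots,y_T,\hat y$ be the run on $F$ with exact gradients. The risk bound forces
$$\mathbb E\|\hat y\|\ge\rho-\Delta/(2L_0).\tag{5.1}$$

Apply Lemma 3.4 with $V=\nabla F$ and $f=f_z$, and average over $z$ uniform in the ball of radius $z_0\le1$. In three dimensions, $\mathbb E_z\|y-z\|^{-2}$ is largest at $y=0$, where it equals $3/z_0^2$. Since $\|\nabla f_z(y)\|\ge\kappa\|y-z\|$, every $y$ satisfies
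$$\mathbb E_z\frac{\|V(y)\|^2}{\|\nabla f_z(y)\|^2}\le\frac{3\Delta^2}{\kappa^2z_0^2}.$$
The queries $y_t$ do not depend on $z$. By Jensen's inequality, the exponential factor in (3.1) therefore has $z$-average at least $e^{-cT}$. Also $f_z(\hat y)\ge W((\|\hat y\|-1)_+)$ for every such $z$. A second use of Jensen's inequality, together with (5.1), gives
$$\Delta\ge e^{-cT}\,\mathbb E\,W((\|\hat y\|-1)_+)\ge e^{-cT}\,W((\rho-c)_+).$$
Lemma 3.2(c) yields $1+T\ge c_1m^{\rho/r}$ for large $\rho$. Decreasing $c_1$ covers bounded $\rho$.

**Upper bounds.** It suffices to work under Assumption 3. Put $\eta=\varepsilon/(4R)$. Run the method of Lemma B.1 on the ball of radius $R$, with
$$K=\lceil\bar LR^2/\eta\rceil,\qquad\zeta=\min\{\eta/(6R),\,1/K,\,\Delta/K\},$$
and batches of size $\lceil cK/(\delta\zeta^2)\rceil$. Up to and including the first inaccurate batch, every query has gap at most $2\Delta$. Chebyshev's inequality and a union bound show that the output $y$ has gap at most $\eta$ with probability at least $1-\delta$.

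Put $\theta=(\varepsilon-3\eta)/\Delta\in(0,1)$ and $y'=(1-\theta)y$. We always have $\|y'\|\le\rho+1$. On the success event, convexity gives
$$\operatorname{gap}(y')\le\theta\Delta+\eta=\varepsilon-2\eta.$$
Apply Algorithm 2 to $y'$ with $\varrho=\rho+1$. By Lemma 5.1, the risk is at most $\varepsilon$ if, for a large enough $c$,
$$\delta=\frac\eta{cR^2},\qquad n=\Big\lceil c\log(2R\Delta/\varepsilon)+\mathbf 1_{B>0}\log(1+\Phi(\rho+1))\Big\rceil.$$
The first stage uses polynomially many calls in $R\Delta/\varepsilon$. Lemma 3.3 bounds $n$ and gives both upper bounds. ∎

### 5.3 Proof of Theorem 3

The SNAG of [25] is Algorithm 1 with $b=1$ and a constant step $\beta_t=\beta$. Its analysis uses weights $A_t\ge t^2/4$. Theorem 2, Lemmas 5.1 and 5.6, and the proof of Lemma 5.7 in [25] give an event of probability at least $1-3\delta$ on which $\operatorname{gap}(x_T^{ag})\le\bar\varepsilon_T$ and
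$$\max_{t\le T}\|x_t-x^*\|^2\le\frac H2,\qquad\beta^2\sum_{t\le T}A_t\|\nabla f(x_t^{md})\|^2\le4H,\qquad\max_{t\le T}\beta\|\xi_t\|\le\frac{\sqrt H}T.$$
Each $x_t^{md}$ is a convex combination of $x_{t-1}^{ag}$ and $x_{t-1}$. Using Cauchy–Schwarz and $\sum_t1/A_t<7$, we obtain on this event
$$\|x_T^{ag}-x^*\|\le\sqrt{H/2}+\beta\sum_{t\le T}\|\bar g_t\|\le\sqrt{H/2}+\sqrt{28H}+\sqrt H\le8\sqrt H.$$
Lemma 5.1 therefore applies for large $T$, with failure probability $3T^{-3}$. Since $\varrho=O(\sqrt{\log T})$, Lemma 3.3 gives $\log\Phi(\varrho)\le T^{o(1)}$ for every $m$. With $n\ge\sqrt T$, all the additional terms in Lemma 5.1 are $o(T^{-2})$. ∎

## 6 Conclusion

Under $(L_0,L_1,L_2)$-smoothness with $B>0$, the expected error is governed by how fast the objective can grow far from the usual trajectory. Polynomial growth limits linear methods to about $\log_\gamma T$ useful rounds. Exponential growth prevents their worst-case expected error from tending to zero. Doubly exponential growth forces every algorithm to make exponentially many calls in $R$, and a final test achieves the matching complexity.

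For purely additive noise, we proved the logarithmic rate only for regular methods. Whether it holds for all linear methods in that case remains open.

## Appendix A. Rapidly growing $(L_0,L_1,L_2)$-smooth functions

*Proof of Lemma 3.2.* Suppose $W\in C^2[0,\infty)$, $W(0)=W'(0)=0$, and $W''$ is positive and nondecreasing. Then $W'(s)\ge W''(0)s$. At distance $s$ from $z$, the Hessian of $f_z$ has eigenvalues $W''(s)$ and $W'(s)/s\le W''(s)$. Hence $f_z$ satisfies Definition 1 provided that
$$W''(s+r)\le L_0+L_1W'(s)^p+L_2W(s)^q\qquad(s\ge0).\tag{A.1}$$

*Case $m<1$.* Take $W''(s)=\nu(1+s)^{\gamma-1}$ with $0<\nu\le1$. Then
$$W'(s)\ge\frac{\nu s^\gamma}\gamma,\qquad W(s)\ge\frac{\nu s^{\gamma+1}}{\gamma(\gamma+1)}.$$
Either $L_1>0$ and $\gamma p=\gamma-1$, or $L_2>0$ and $(\gamma+1)q=\gamma-1$. The right side of (A.1) is thus at least $L_0+\nu^ms^{\gamma-1}/c$. The left side is at most $c\nu(1+s^{\gamma-1})$. Since $m<1$, a small enough $\nu$ works.

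*Case $m=1$.* Take $W(s)=\cosh(\nu s)-1$ with $0<\nu\le1$. For any $m\ge1$ this function satisfies
$$W''(s+r)\le\nu^2e^{\nu r}\cosh(\nu s)\le\nu e^{\nu r}\big(2+\min\{W(s),W'(s)\}^m\big).$$
So (A.1) holds for small $\nu$.

*Case $m>1$.* Fix $\nu$ as in the previous calculation and put $k=(\log m)/r$. Define
$$\chi(v)=e^{kv}-1-kv-\tfrac12k^2v^2+v^3,\qquad\phi(s)=\nu s+\chi((s-s_1)_+),\qquad W=\cosh\phi-1.$$
The functions $\phi,\phi',\phi''$ are continuous, nonnegative and nondecreasing, and $\phi'\ge\nu$. Hence $W''$ is positive and nondecreasing. The previous calculation gives (A.1) for $s\le s_1-r$.

Let $s=s_1+v$ with $v\ge-r$. For large $s_1$, we have $\min\{W(s),W'(s)\}\ge\nu e^{\phi(s)}/4$. We also have $W''\le(\phi'^2+\phi'')e^\phi$. For $v\ge0$, the exponential terms in $\chi(v+r)-m\chi(v)$ cancel. Therefore
$$\log\frac{W''(s+r)}{\min\{W(s),W'(s)\}^m}\le-(m-1)\nu s_1-(m-1)v_+^3+c(1+v_+^2),$$
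with $c$ independent of $s_1$. The right side tends to $-\infty$ uniformly in $v$ as $s_1\to\infty$. A large enough $s_1$ thus gives (A.1).

In each case, the stated growth bounds follow from the formula for $W$ with a small enough $\kappa$. ∎

## Appendix B. Complementary lemmas

*Proof of Lemma 3.3.* Fix $f\in\mathcal F$. Let $G_j$ and $U_j$ be the maxima of $\|\nabla f\|$ and $\operatorname{gap}$ on the ball of radius $jr$. Then $G_0\le\omega(\Delta)$, $U_0\le\Delta$, and
$$G_{j+1}\le G_j+r(L_0+L_1G_j^p+L_2U_j^q),\qquad U_{j+1}\le U_j+rG_{j+1}.$$
For $m\ge1$, the numbers $Z_j=\max\{2,G_j,U_j\}$ satisfy $Z_{j+1}\le cZ_j^m$. Taking logarithms and iterating gives (b) and (c).

For $m<1$, we show that $G_j\le\Lambda(j+1)^\gamma$ for a large constant $\Lambda$. If this holds at $j$, then $U_j\le(\Delta+r\Lambda)(j+1)^{\gamma+1}$. By the definition of $\gamma$,
$$G_{j+1}-G_j\le r\big(L_0+L_1\Lambda^p+L_2(\Delta+r\Lambda)^q\big)(j+1)^{\gamma-1}\le\Lambda(j+1)^{\gamma-1}$$
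once $\Lambda$ is large. This closes the induction and proves (a). ∎

The following is the standard analysis of inexact gradient descent, restricted to a sublevel set.

**Lemma B.1.** Let $f\in\mathcal F$, let $X$ be a closed convex set containing $0$ and $x^*$, and put
$$\bar L=\max\{2,\ \ell(2\Delta),\ (\omega(2\Delta)+1)/r\}.$$
Set $y_0=0$ and $y_{k+1}=\Pi_X\big(y_k-(\nabla f(y_k)+\xi_k)/\bar L\big)$, where $\|\xi_k\|\le\zeta$ and $K\zeta\le\min\{1,\Delta,R\}$. Then for all $k\le K$,
$$\operatorname{gap}(y_k)\le2\Delta,\qquad\|y_k-x^*\|\le R+k\zeta,\qquad\operatorname{gap}(y_K)\le\frac{\bar LR^2}{2K}+3R\zeta.$$

*Proof.* If $\operatorname{gap}(y_k)\le2\Delta$, the next step has length at most $r$. Lemma 3.1, convexity and the projection inequality give, for $v\in X$,
$$f(y_{k+1})\le f(v)+\tfrac{\bar L}2\big(\|y_k-v\|^2-\|y_{k+1}-v\|^2\big)+\zeta\|y_{k+1}-v\|.$$
With $v=y_k$, the function value rises by at most $\zeta^2/(2\bar L)$. The first claim follows by induction. With $v=x^*$, the distance to $x^*$ rises by at most $2\zeta/\bar L\le\zeta$, which gives the second claim.

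Summing the inequality with $v=x^*$ bounds the average gap of $y_1,\dots,y_K$ by $\bar LR^2/(2K)+2R\zeta$. The last gap exceeds this average by at most $K\zeta^2\le R\zeta$. ∎

**Lemma B.2** ([12, Theorem 2.1]). Let $\xi_1,\dots,\xi_b$ be independent centered vectors in a Euclidean space with $\mathbb E\exp(\|\xi_i\|^2/\sigma^2)\le e$. For all $\lambda\ge0$,
$$\mathbb P\Big(\Big\|\sum_i\xi_i\Big\|\ge\sqrt2(1+\lambda)\sigma\sqrt b\Big)\le e^{-\lambda^2/3}.$$

## Appendix C. Omitted proof

*Proof of Proposition 1.* The Gaussian noise $\xi$ satisfies $\mathbb E\,e^{\xi^2/C}=\sqrt2$, so Assumption 2 holds. Put $J=(2K)^a$. Choose $S$ with $2J\le S\le cK^c$ such that
$$\kappa\,(S/(2J))^\gamma\ge2KJ^2S.$$
Consider the event that $|\bar g_1|\ge eS$ and that, in each later round, the batch noise has the sign of $f'(y_k)$. Each batch noise is conditionally a centered Gaussian with variance at least $C/(4T)$. The event therefore has probability at least $2^{-K}e^{-cTS^2}$.

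On this event we claim that
$$|\bar g_k|\ge S\exp(\gamma^{k-1}),\qquad|\bar g_k|\ge2KJ^2|\bar g_j|\quad(j<k).$$
The claim holds for $k=1$. If it holds at $k$, regularity gives $|y_{k+1}|\ge|\bar g_k|/(2J)$. For $k<K$, it follows that
$$|\bar g_{k+1}|\ge W'(|y_{k+1}|)\ge2KJ^2S\,(|\bar g_k|/S)^\gamma,$$
which proves the claim at $k+1$. Thus $|y_{K+1}|\ge\exp(\gamma^{K-1})$, and Lemma 3.2(a) gives the first assertion.

A regular method with risk at most $\Delta$ must therefore satisfy $\gamma^{K-1}\le cK^cT$. This forces $K\le(1+o(1))\log_\gamma T$.

Now run the method with exact gradients on the function $F_{K+1}$ of Lemma 4.1. By part (b) of that lemma, each round reaches at most one new coordinate, so coordinate $K+1$ of the output is zero. By part (c), the error is at least $\varepsilon_{K+1}$. Since the numbers $\varepsilon_k$ are positive and $\varepsilon_k\sim L_0R^2/k^2$, the lower bound follows.

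The method of Section 4.2.2 has coefficients between $1/c$ and $cK$, with the larger ones confined to its accelerated phase. For $a>1$ it is therefore regular for large $T$, and it gives the matching upper bound. For the endpoint $a=1$, the lower bound stands as proved, and the matching upper bound is asserted only when these coefficients meet the bound $2K$, as they do for $L_0\ge1/2$. ∎
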